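# Hogwild Double Greedy in Any Order: Moderate Conflicts Cost Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The hogwild double greedy algorithm of Pan et al. lets threads decide elements without waiting for one another. It pays an additive loss that is linear in the error of the stale marginal gains. We give a new decision rule for the same setting, assuming a known bound $\tau$ on the delay. It applies to every non-negative submodular function, every order of the elements and every schedule with delay at most $\tau$.

Its loss is at most quadratic in the worst-case effect that nearby elements have on the marginal gains. Moreover, an element contributes no loss at all if its worst-case interaction with nearby elements is below a constant fraction of the sum of its two marginal gains. If this holds for every element, the approximation factor is exactly $1/2$. The rule uses an expected constant number of value queries per element. The original rule can fall a constant below $1/2$ on instances where the new one loses nothing.

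## 1 Introduction

The randomized double greedy algorithm [2] achieves the optimal factor $1/2$ for unconstrained submodular maximization [3], but each of its decisions depends on all earlier ones. Pan et al. [1] ran it in hogwild fashion, with each thread using whichever decisions it happens to see. They proved that the output $A$ satisfies
$$E[F(A)]\ \ge\ \tfrac12F^*-\tfrac14\sum_e E[\rho_e^{\rm run}],\tag{1}$$
where $F^*$ is the optimum and $\rho_e^{\rm run}$ is the error in the marginal gains used for element $e$. Under (1), every conflict between threads has a price. Their second algorithm avoids the loss by making threads wait.

We show that a moderate amount of conflict requires neither a loss nor waiting. As in [1], the order is arbitrary and each element is decided once, at its turn. We assume a known delay bound and change only the probability with which an element is accepted. The contributions are as follows.

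1. Given the multilinear extension, we replace the loss $\frac14\rho_e$ by $\frac14\rho_e\min\{1,\rho_e/t_e\}$. Here $\rho_e$ is the worst-case staleness error, and $t_e$ measures the interaction of $e$ with elements well after it (Theorem 6.1).
2. The same rule loses at most $\frac1{32}\sum_eE[r_e-2t_e]_+$, where $r_e$ is the worst-case interaction of $e$ with the elements concurrent with it. In particular, it loses nothing if $r_e\le 2t_e$ for all $e$.
3. We obtain both kinds of bound from value queries alone, with at most 408 queries per element in expectation and no sampling error. The constants are weaker, and conflicts are measured over a geometrically discounted window (Theorem 6.2).
4. The linear loss of the original rule is real. It occurs on directed cuts for which both new algorithms guarantee $1/2$ (Proposition 6.3).

## 2 Submodular maximization

Let $F:2^V\to\mathbb R_{\ge0}$ be submodular, with $V=\{1,\dots,n\}$. Write $\partial_eF(S)=F(S\cup e)-F(S\setminus e)$, which is non-increasing in $S$, and $[x]_+=\max\{x,0\}$.

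The multilinear extension $f(x)$ [4] is the expected value of $F$ on a set containing each $j$ independently with probability $x_j$. The derivative $\partial_ef(x)$ does not depend on $x_e$ and is non-increasing in $x$.

Double greedy keeps the set $A$ of accepted elements and the set $B$ of elements not yet rejected. It accepts $e$ with probability $[\Delta_+]_+/([\Delta_+]_++[\Delta_-]_+)$, where $\Delta_+=\partial_eF(A)$ and $\Delta_-=-\partial_eF(B)$. The hogwild rule of [1] uses this formula on stale copies of $A$ and $B$.

## 3 Coordination-free execution

### 3.1 Bounded delay

Elements are numbered in the order in which they are handed to threads. Let $z_e\in\{0,1\}$ indicate that $e$ is accepted. We assume a known integer $\tau\ge1$ such that all $z_j$ with $j<e-\tau$ have been written when the turn of $e$ begins. We call these decisions the *view* of $e$. The scheduler is otherwise unrestricted, and may know $F$ and all random bits.

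Our rules read only the view and use independent random bits for each element. Their output is therefore the same under every admissible schedule. Define
$$\hat A_e=\{j<e-\tau:z_j=1\},\qquad \hat B_e=\hat A_e\cup\{j\in V:j\ge e-\tau\},$$
$$\Delta_+^{\max}(e)=\partial_eF(\hat A_e),\qquad \Delta_-^{\max}(e)=-\partial_eF(\hat B_e),$$
$$M_e=\Delta_+^{\max}(e)+\Delta_-^{\max}(e),\qquad D_e=\Delta_+^{\max}(e)-\Delta_-^{\max}(e).$$

### 3.2 Measuring conflicts

For $i\ge0$, let $W_{e,i}=\{j\in V\setminus e:\ e-\tau\le j\le e+i\tau\}$. Thus $W_{e,0}$ contains the predecessors that $e$ does not see, and $W_{e,1}$ contains all elements concurrent with $e$. Let
$$w_{ej}=w_{je}=\max_S\big[\partial_eF(S\setminus j)-\partial_eF(S\cup j)\big],$$
$$\rho_{e,i}=\max_S\big[\partial_eF(S\setminus W_{e,i})-\partial_eF(S\cup W_{e,i})\big],\qquad r_{e,i}=\sum_{j\in W_{e,i}}w_{ej}.$$
Both $\rho_{e,i}$ and $r_{e,i}$ are non-decreasing in $i$, and $\rho_{e,i}\le r_{e,i}$. We use four summaries:
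$$\rho_e=\rho_{e,0},\qquad r_e=r_{e,1},\qquad \bar\rho_e=\sum_{i\ge1}2^{-i}\rho_{e,i+1},\qquad \bar r_e=\sum_{i\ge1}2^{-i}r_{e,i+1}.$$
The number $\rho_e$ is the worst-case counterpart of $\rho_e^{\rm run}$ in (1). On a particular run, $\rho_e^{\rm run}$ may be smaller. The algorithms need none of these conflict measures as input.

## 4 Lookahead hogwild for arbitrary submodular $F$

A thread guesses the decisions it cannot see by fair coins. It also guesses some decisions that come *after* its own.

A *level-$i$ sample* for $e$ splits $W_{e,i}$ uniformly at random into two parts $H$ and $T$, and returns
$$\hat a=\partial_eF(\hat A_e\cup H),\qquad \hat b=-\partial_eF(\hat B_e\setminus T).$$
Let $a_{e,i}$ and $b_{e,i}$ be the means of $\hat a$ and $\hat b$ given the view. Up to sign, they are partial derivatives of $f$. Put $d_{e,i}=a_{e,i}-b_{e,i}$ and $s_{e,i}=a_{e,i}+b_{e,i}$, and define
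$$d_e=\sum_{i\ge1}2^{-i}d_{e,i},\qquad s_e=s_{e,1},\qquad t_e=\sum_{i\ge1}2^{-i}s_{e,i+1}.$$
The terms $d_{e,i}$ and $s_{e,i}$ stop changing once $e+i\tau\ge n$.

> **Algorithm 1: Lookahead hogwild.** At the turn of $e$:
> 1. Let $q_e$ be $d_e/(2s_e)$ clipped to $[-\frac14,\frac14]$. If $s_e=0$, let $q_e=\frac14\operatorname{sign}(d_e)$, with $\operatorname{sign}(0)=0$.
> 2. Accept $e$ with probability $\frac12+q_e$.

**Lemma 4.1.** *Every level-$i$ sample satisfies*
$$\max\{0,\ M_e-2\rho_{e,i}\}\le\hat a+\hat b\le M_e,\qquad |\hat a-\hat b-D_e|\le M_e.$$
*The means $a_{e,i}$ and $b_{e,i}$ are non-increasing in $i$. Consequently,*
$$\max\{0,\ M_e-2\bar\rho_e\}\le t_e\le s_e\le M_e,\qquad |d_e-D_e|\le M_e.$$

*Proof.* Since $\hat A_e\cup H\subseteq\hat B_e\setminus T$, we have $\hat a+\hat b\ge0$. The differences $\Delta_+^{\max}(e)-\hat a$ and $\Delta_-^{\max}(e)-\hat b$ both lie in $[0,\rho_{e,i}]$, and their sum is $M_e-\hat a-\hat b\le M_e$. This gives the first display. Raising $i$ enlarges $H$ and $T$ under the natural coupling, so the means do not increase. The second display follows by averaging. ∎

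### 4.1 Pairwise $F$

Suppose $f$ has degree two, as for cuts and directed cuts. Let $x^e$ equal $z$ on the view of $e$ and $1/2$ elsewhere. Then
$$d_e=2\,\partial_ef(x^e),\qquad s_{e,i}=\sum_{j>e+i\tau}w_{ej}.$$
Algorithm 1 then takes a single pass over the neighbors of $e$, like the original rule.

## 5 Lookahead hogwild with value queries

Substituting sample averages into Algorithm 1 would bias the ratio $d_e/s_e$. We instead produce the decision by a random walk whose law is known exactly. Let
$$M_e^-=\partial_eF(\hat A_e\cup W_{e,1})-\partial_eF(\hat B_e\setminus W_{e,1}).$$
Every level-1 sample has $\hat a+\hat b\ge M_e^-$. Also $M_e^-\ge M_e-2\rho_{e,1}$.

> **Algorithm 2: Sampled lookahead hogwild.** At the turn of $e$, with probability $\frac12$ decide by a fair coin. Otherwise:
> 1. If $|D_e|\ge\frac32M_e$, accept if $D_e>0$, reject if $D_e<0$, and use a fair coin if $D_e=0$.
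> 2. Else, if $M_e^-<\frac12M_e$, decide by a fair coin.
> 3. Else, add up independent outputs of `step` until the sum reaches $\pm10$. Accept if it reaches $+10$.
>
> **Procedure** `step`**.** Repeat until a value is returned:
> - With probability $\frac12$: draw $i\ge1$ with probability $2^{-i}$, and draw a level-$i$ sample. Return $+1$ with probability $\frac12+\frac{\hat a-\hat b}{5M_e}$, and $-1$ otherwise.
> - With the remaining probability: draw a level-1 sample. With probability $\frac{2(\hat a+\hat b)}{M_e}-1$, return a uniformly random sign.

In case 3 we have $M_e>0$ and $|\hat a-\hat b|<\frac52M_e$, and level-1 samples have $\hat a+\hat b\in[M_e/2,M_e]$. So these probabilities are valid.

Write the acceptance probability of $e$, given its view, as $\frac12+q_e$. The initial fair coin ensures $|q_e|\le\frac14$.

**Lemma 5.1.** *In case 1, $q_e$ is as in Algorithm 1. In case 2, $q_e=0$. In case 3,*
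$$q_e=\tfrac14\tanh\!\Big(10\operatorname{artanh}\frac{d_e}{5s_e}\Big).$$
*Algorithm 2 makes at most 408 value queries per element in expectation.*

*Proof.* In case 1, Lemma 4.1 shows that $d_e$ has the sign of $D_e$ and that $|d_e|\ge M_e/2\ge s_e/2$. Case 2 is immediate.

In case 3, put $\sigma=2s_e/M_e-1\in[0,1]$. A call to `step` ends in its first branch with probability $1/(1+\sigma)=M_e/(2s_e)$. Its output therefore has mean
$$m=\frac{M_e}{2s_e}\cdot\frac{2d_e}{5M_e}=\frac{d_e}{5s_e}\in(-1,1).$$
By the gambler's ruin formulas, the final sign of the walk has mean $\tanh(10\operatorname{artanh}m)$, and the expected number of steps is at most 100.

A step draws at most one sample in the first branch, and $1/(1+\sigma)\le1$ samples in expectation in the second. Each sample costs four queries. The walk runs with probability at most $\frac12$, so by Wald's identity it costs at most 400 queries in expectation. Computing $M_e$, $D_e$ and $M_e^-$ takes eight more. ∎

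## 6 Analysis of algorithms

Throughout, $Z=\{e:z_e=1\}$ is the output, and $\min\{1,x/0\}$ is read as 1.

### 6.1 Approximation of lookahead hogwild

**Theorem 6.1.** *Let $F$ be non-negative and submodular. For every order and every schedule with delay at most $\tau$, Algorithm 1 satisfies both*
$$E[F(Z)]\ \ge\ \frac12F^*-\frac14\sum_eE\Big[\rho_e\min\Big\{1,\frac{\rho_e}{t_e}\Big\}\Big]\tag{2}$$
*and*
$$E[F(Z)]\ \ge\ \frac12F^*-\frac1{32}\sum_eE\big[r_e-2t_e\big]_+.\tag{3}$$

We prove the theorem in Appendix A.

**Example: directed cut in a given order.** Here $w_{ej}$ is the total weight of the arcs between $e$ and $j$. Let $y_e=\sum_{j>e+2\tau}w_{ej}$. Since $2t_e\ge y_e$, the loss in (3) is at most $\frac1{32}\sum_e[r_e-y_e]_+$. A vertex is free whenever its weight to concurrent vertices is at most its weight to vertices more than $2\tau$ positions later.

For comparison, let $\Omega$ be the total weight of pairs at distance at most $\tau$. If every thread misses its $\tau$ predecessors, the loss in (1) is at least $\Omega/8$, because the unseen neighbors of $e$ are either mostly accepted or mostly rejected by weight. The loss in (3) never exceeds $\Omega/16$, and it can be far smaller.

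For instance, orient in any way the unit-weight graph that joins all pairs at distance at most $4\tau$. The loss in (1) is then at least $\tau(n-\tau)/8$, a constant fraction of $F^*\le4\tau n$ when $n\ge 2\tau$. In (3) only the last $4\tau$ vertices contribute, and the loss is at most $\tau^2/4$ for every $n$.

**Example: directed cut in random order.** Take $m$ unit-weight arcs, with at most one arc between any two vertices, and a uniformly random order. Appendix B.1 shows that Algorithm 1 satisfies
$$E[F(Z)]\ \ge\ \frac12F^*-\frac{7\tau^2m}{4n^2}-\frac\tau2.\tag{4}$$
When every thread misses its $\tau<n$ predecessors, the loss in (1) is at least $\tau m/(8n)$.

### 6.2 Approximation with value queries

**Theorem 6.2.** *Let $F$ be non-negative and submodular. For every order and every schedule with delay at most $\tau$, Algorithm 2 satisfies both*
$$E[F(Z)]\ \ge\ \frac12F^*-\frac54\sum_eE\Big[\bar\rho_e\min\Big\{1,\frac{4\bar\rho_e}{M_e}\Big\}\Big]\tag{5}$$
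*and*
$$E[F(Z)]\ \ge\ \frac12F^*-\frac54\sum_e\bar r_e\,\Pr\Big[\bar r_e>\frac{M_e}4\Big].\tag{6}$$
*In particular, it is a $1/2$-approximation if $\bar r_e\le\frac14\big(\Delta_+^{\max}(e)+\Delta_-^{\max}(e)\big)$ always holds for every $e$.*

This theorem is also proved in Appendix A.

### 6.3 The original rule has no loss-free regime

**Proposition 6.3.** *For every $\theta\in(0,\frac18]$ there are a weighted directed cut function, an order and a delay bound $\tau$ with the following properties.*

1. *Every element satisfies $r_e\le2\theta y_e$, and always satisfies $\bar r_e\le M_e/4$. Hence Algorithms 1 and 2 both achieve $F^*/2$.*
2. *Under some schedule with delay at most $\tau$, the hogwild algorithm of [1] achieves at most $(\frac12-\frac\theta{15})F^*$ in expectation.*

The construction is in Appendix B.2.

## 7 Related work

**Same problem, same model.** The closest work is Pan et al. [1], who adapted the lock-free approach of [13] to double greedy. Our potential starts from that of Buchbinder et al. [2], which [1] also uses. The new step is to run two copies of it, with the elements of the optimum ahead in one copy and behind in the other, and to average over the size of this lead.

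**Same problem, synchronous rounds.** Chen, Feldman and Karbasi [5] and Ene, Nguyen and Vladu [6] achieve $1/2-\varepsilon$ in $\tilde O(1/\varepsilon)$ rounds of queries. Ene and Nguyen [8] need a constant expected number of rounds and $O(n/\varepsilon+n\log n)$ queries. These results need no condition on conflicts, but the algorithms revisit elements and synchronize between rounds. They do not apply when each element gets one turn in a prescribed order, and our results do not supersede them in their model.

The quadratic slack in the double greedy inequality, on which we rely, was exploited in [7, 8]. The fact that probabilities in $[\frac14,\frac34]$ suffice appears in [8], which also averages with geometric weights, over iterates of an optimization method.

**Similar approach, different problem.** Greedy algorithms with missing information have been studied for monotone objectives [12]. Algorithm 2 is a Bernoulli factory [10], and its procedure `step` is a Bernoulli race in the style of [11].

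## 8 Discussion

Under a known delay bound, hogwild double greedy can be changed so that its loss is quadratic in the worst-case conflicts, and zero when these are moderate. The results are theoretical, and we have run no experiments.

Some dependence on conflicts is unavoidable for rules whose queries are determined by the view and private random bits. When $\tau\ge n$ such a rule is non-adaptive, and non-adaptive algorithms with polynomially many queries cannot achieve a factor above $0.4955$ [9, Theorem 1.2]. We leave open whether a loss-free regime exists when conflicts are measured by $\bar\rho_e$ instead of $\bar r_e$, and whether knowledge of $\tau$ can be removed.

## A Proof of the approximation bounds

Both theorems follow from one lemma.

**Lemma A.1.** *Suppose each $e$ is accepted, using its own random bits, with probability $\frac12+q_e$, where $q_e\in[-\frac14,\frac14]$ is a function of its view. Let*
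$$\delta_e=\min\Big\{\rho_e,\ \sum_{j\in W_{e,0}}w_{ej}|q_j|\Big\},\qquad g_e=2q_ed_e-\Big|\frac{d_e}2-q_es_e\Big|-4q_e^2(s_e-t_e).$$
*Then*
$$4E[F(Z)]\ \ge\ 2F^*+F(\emptyset)+F(V)+\sum_eE\big[g_e-4|q_e|\delta_e\big].$$

*Proof.* Let $O$ be an optimal set and $\bar O=V\setminus O$. Write $[k]=\{j\in V:j\le k\}$.

**The potential.** For $x\in[0,1]^V$ and $P\subseteq V$, define three vectors $A(P)\le C(P)\le B(P)$. All three agree with $x$ on $P$. Outside $P$ they agree with $\mathbf 0$, $\mathbf 1_O$ and $\mathbf 1$, respectively. For two sets $P$ and $Q$, let
$$\Phi=f(A(P))+f(C(P))+f(B(Q))+f(C(Q)).$$

Fix $i\ge1$ and put $L=i\tau$. Start with $P=Q=\emptyset$ and $x=\frac12\mathbf 1$. For $k=1-L,\dots,n+\tau$, perform the following steps, skipping any whose element is not in $V$.

1. Add $k+L$ to $P$ if it is in $O$, and to $Q$ otherwise.
2. Add $k$ to $Q$ if it is in $O$, and to $P$ otherwise.
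3. Set $x_{k-\tau}=z_{k-\tau}$.

After step 2 of iteration $k$,
$$P=(O\cap[k+L])\cup(\bar O\cap[k]),\qquad Q=(O\cap[k])\cup(\bar O\cap[k+L]).$$
The potential starts at $2F^*+F(\emptyset)+F(V)$ and ends at $4F(Z)$.

Step 1 never decreases $\Phi$. With $j=k+L$, its effect is $\frac12[\partial_jf(A(P))-\partial_jf(C(P))]\ge0$ if $j\in O$, and $\frac12[\partial_jf(C(Q))-\partial_jf(B(Q))]\ge0$ otherwise.

We charge to $e$ the effects of step 2 at $k=e$ and of step 3 at $k=e+\tau$. It suffices to show that the expected charge given the view of $e$, averaged over $i$ with weights $2^{-i}$, is at least $g_e-4|q_e|\delta_e$.

We may assume $e\in O$. Indeed, replace $F(S)$ by $F(V\setminus S)$, $O$ by $\bar O$, and $z$ by $1-z$. This exchanges $P$ with $Q$ and $a_{e,i}$ with $b_{e,i}$, and it negates $q_e$ and $d_e$. It preserves $\Phi$, $g_e$ and $\delta_e$.

**Notation for one element.** We drop the subscript $e$. Take $x=x^e$, which equals $z$ on the view and $\frac12$ elsewhere. For $u,v\ge0$, let $R=(O\cap[e+u])\cup(\bar O\cap[e+v])$ and
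$$\alpha(u,v)=\partial_ef(A(R)),\qquad \beta(u,v)=-\partial_ef(B(R)),\qquad \mu(u,v)=\partial_ef(C(R)).$$
Then $a_i=\alpha(i\tau,i\tau)$ and $b_i=\beta(i\tau,i\tau)$. Monotonicity of $\partial_ef$ gives three facts.

- (a) $\alpha$ and $\beta$ are non-increasing in both arguments.
- (b) $\mu$ is non-decreasing in $u$.
- (c) $\mu(u,v)\le\alpha(u',v)$ for all $u,u',v$.

For (c), the two points agree on $[e]$ and on $\bar O$. On later elements of $O$, the point defining $\mu$ is at least $\frac12$ and the point defining $\alpha$ is at most $\frac12$.

By (c) and (a), the following two slacks are non-negative:
$$S_i=a_i-\mu(0,i\tau),\qquad S_i'=\beta(0,i\tau)-b_i.$$

**Step 2.** At $k=e$ the current vector $x$ is exactly $x^e$. Coordinate $e$ of $B(Q)$ and of $C(Q)$ falls from 1 to $\frac12$. So $\Phi$ changes by
$$\tfrac12\big[\beta(0,L)-\mu(0,L)\big]=-\tfrac12d_i+\tfrac12(S_i+S_i').$$
Averaged over $i$, this is
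$$-\frac d2+\sum_{i\ge1}2^{-i-1}(S_i+S_i').\tag{7}$$

**Step 3.** At $k=e+\tau$, the change in $\Phi$ is $z_e-\frac12$ times the sum of $\partial_ef$ over the four points in $\Phi$. At these points, each coordinate $j\in W_{e,0}$ has the value $z_j$.

The views of $e-\tau,\dots,e$ are all contained in the view of $e$. Given that view, $z_{e-\tau},\dots,z_e$ are therefore independent, with means $\frac12+q_j$. By multilinearity, the expected change is $q$ times the same sum with each such $z_j$ replaced by $\frac12+q_j$.

Moving these coordinates on to $\frac12$ changes each of the four derivatives by at most $\delta$, by the definitions of $\rho_e$ and $w_{ej}$. The expected change is thus at least $q\Gamma_i-4|q|\delta$, where
$$\Gamma_i=\alpha(\tau+L,\tau)+\mu(\tau+L,\tau)-\beta(\tau,\tau+L)+\mu(\tau,\tau+L).$$
Facts (a)–(c) bound its four terms:
$$\begin{aligned}
\max\{a_1-S_1,\ a_{i+1}\}&\le\alpha(\tau+L,\tau)\le a_1,\\
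a_1-S_1&\le\mu(\tau+L,\tau)\le a_1,\\
b_{i+1}&\le\beta(\tau,\tau+L)\le b_{i+1}+S_{i+1}',\\
a_{i+1}-S_{i+1}&\le\mu(\tau,\tau+L)\le a_{i+1}.
\end{aligned}\tag{8}$$
The geometric weights are chosen to give the identity
$$\sum_{i\ge1}2^{-i}(2a_1+d_{i+1})=(s+d_1)+(2d-d_1)=s+2d.\tag{9}$$

**Case 1: $q\le0$.** By (8), $\Gamma_i\le2a_1+d_{i+1}$. By (9), $\sum_i2^{-i}q\Gamma_i\ge q(s+2d)$. Adding (7) gives at least $2qd-(d/2-qs)\ge g$.

**Case 2: $q>0$.** Let $\gamma=[2q-\frac14]_+$. Then $\gamma\le q$ because $q\le\frac14$, and $\gamma\le4q^2$ because $(2q-\frac12)^2\ge0$. The first line of (8) gives
$$q\,\alpha(\tau+L,\tau)\ge(q-\gamma)(a_1-S_1)+\gamma a_{i+1}.$$
Together with the other three lines,
$$q\Gamma_i\ \ge\ q(2a_1+d_{i+1})-(2q-\gamma)S_1-q(S_{i+1}+S_{i+1}')-\gamma(a_1-a_{i+1}).$$
Average over $i$ and add (7). The slacks then have non-negative coefficients:

- $S_1$ is subtracted with coefficient $2q-\gamma\le\frac14$ and added with coefficient $\frac14$.
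- For $\ell\ge2$, $S_\ell+S_\ell'$ is subtracted with coefficient $q2^{1-\ell}\le2^{-\ell-1}$ and added with coefficient $2^{-\ell-1}$.

Finally, $a_1-a_{i+1}\le s_1-s_{i+1}$, so the last term costs at most $4q^2(s-t)$ on average. By (9), the total is at least $2qd-(d/2-qs)-4q^2(s-t)\ge g$.

In both cases, subtracting $4|q|\delta$ gives the required bound on the charge. ∎

We bound the error term in two ways. The first is $\delta_e\le\rho_e$. The second follows from $2|q_e||q_j|\le q_e^2+q_j^2$ and the symmetry of $w$:
$$\sum_e4|q_e|\delta_e\ \le\ \sum_e2r_eq_e^2.\tag{10}$$

*Proof of Theorem 6.1.* We claim that
$$2q_ed_e-\Big|\frac{d_e}2-q_es_e\Big|=4q_e^2s_e.\tag{11}$$
If $d_e=2q_es_e$, this is immediate. Otherwise $|q_e|=\frac14$ has the sign of $d_e$ and $|d_e|\ge s_e/2$, so both sides equal $s_e/4$. Hence $g_e=4q_e^2t_e$.

Since $|q_e|\le\frac14$,
$$4q_e^2t_e-4|q_e|\rho_e\ \ge\ -\rho_e\min\{1,\rho_e/t_e\},$$
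and Lemma A.1 gives (2). Using (10) instead, each element contributes $q_e^2(4t_e-2r_e)\ge-\frac18[r_e-2t_e]_+$, which gives (3). ∎

*Proof of Theorem 6.2.* We drop the subscript $e$ and first bound $g$.

In case 3 of Algorithm 2, assume $d\ge0$ by symmetry. Put $y=d/s$ and $h=4q=\tanh(10\operatorname{artanh}(y/5))\in[0,1)$. Concavity of $\tanh$ gives $h\le2y$, and $\operatorname{artanh}x\ge x$ gives $2y\le\operatorname{artanh}h$. The power series of $\operatorname{artanh}$ gives $\operatorname{artanh}h-h\le h^3/(3(1-h^2))$. Therefore
$$2qd-\Big|\frac d2-qs\Big|=\frac s4\big[h-2y(1-h)\big]\ \ge\ \frac s4\Big[h^2-\frac{h^3}{3(1+h)}\Big]\ \ge\ \frac s4\cdot\frac56h^2=\frac{10}3q^2s.$$
In case 1, (11) gives the same lower bound. So in cases 1 and 3,
$$g\ \ge\ q^2\big(4t-\tfrac23s\big).$$
In case 2 we have $q=0$ and $g=-|d|/2\ge-\frac54M$.

*Suppose $\bar\rho\le M/4$.* Then $M^-\ge M/2$, so case 2 does not occur. Lemma 4.1 gives $t\ge M/2$, so $g\ge\frac43Mq^2$. It follows that
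$$g-4|q|\rho\ \ge\ -\bar\rho\min\{1,3\bar\rho/M\}.$$
If also $\bar r\le M/4$, then $g-2rq^2\ge0$.

*Suppose $\bar\rho>M/4$.* In case 2, $q=0$ and $g\ge-5\bar\rho$. In the other cases, $g\ge-M/24\ge-\bar\rho/6$ and $4|q|\rho\le\bar\rho$. Either way, $g-4|q|\rho\ge-5\bar\rho$.

These two paragraphs and Lemma A.1 prove (5).

For (6), we use (10). If $\bar r\le M/4$, then $\bar\rho\le M/4$, and we have shown that $g-2rq^2\ge0$. If $\bar r>M/4$, then $g-2rq^2$ is at least $-\frac54M\ge-5\bar r$ in case 2, and at least $-M/24-\bar r/8\ge-5\bar r$ otherwise. ∎

## B Directed cuts

### B.1 Random order

We prove (4). Fix a vertex $v$ of degree $\kappa\ge1$, and condition on its position $p$. Call a position *near* if it is within distance $\tau$ of $p$, and *far* if it exceeds $p+2\tau$. There are at most $2\tau$ near positions and $k=[n-p-2\tau]_+$ far ones. The numbers $r$ and $y$ count the neighbors of $v$ in near and far positions.

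At most $6\tau$ values of $p$ have $k<4\tau$. For these we use $E[r-y]_+\le E[r]\le2\tau\kappa/(n-1)$.

For $k\ge4\tau$ we use $[r-y]_+\le r\,2^{r-1-y}$. A given near position holds a neighbor with probability $\kappa/(n-1)$. Given that it does, the other $\kappa-1$ neighbors occupy a uniformly random subset of the remaining $n-2$ positions.

Give these positions weight 2 if near, $\frac12$ if far, and 1 otherwise. Then $2^{r-1-y}$ is the product of the weights of the occupied positions. By Maclaurin's inequality, its mean is at most
$$\Big(1+\frac{2\tau-k/2}{n-2}\Big)^{\kappa-1}\le\exp\Big(-\frac{(\kappa-1)(k-4\tau)}{2n}\Big).$$
Summed over $k$, this is at most $\min\{n,\ 1+2n/(\kappa-1)\}\le1+4n/\kappa$. Averaging over $p$ gives
$$E[r-y]_+\ \le\ \frac{2\tau}{n(n-1)}\big((6\tau+1)\kappa+4n\big).$$
The degrees sum to $2m$, so the sum over all vertices is at most $56\tau^2m/n^2+16\tau$. Dividing by 32 gives (4). ∎

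### B.2 Proof of Proposition 6.3

Let $N$ be large and $\tau=2N$. The order consists of a set $X$ of $N$ elements, a set $Y$ of $N$ elements, $10\tau$ isolated elements, and two final elements. For a set $S$, let $u=|S\cap X|/N$ and $v=|S\cap Y|/N$, and let $\xi,\eta\in\{0,1\}$ indicate whether $S$ contains the two final elements. With $c_1=1/(2+\theta)$ and $c_2=1-c_1$, define the weighted directed cut function
$$F(S)=\theta\big[u(1-v)+v(1-u)\big]+\big[u(1-\xi)+\xi(1-u)\big]+c_1v(1-\eta)+c_2\eta(1-v).$$

**Conflicts.** Every $e\in X\cup Y$ has $r_e=2\theta/N$, $y_e\ge1/N$ and $M_e\ge(1+2\theta)/N$. The final elements lie in $W_{e,i+1}$ only for $i\ge10$. Hence
$$\bar r_e\le\frac{2\theta+2^{-8}}N\le\frac{M_e}4,$$
using $\theta\le\frac18$. All other elements have $r_e=\bar r_e=0$. This proves the first property.

**The original rule.** Each element of $X$ has both marginal gains equal to $(1+\theta)/N$, so it is decided by an independent fair coin. Thus $u\to\frac12$ in probability as $N\to\infty$.

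Let the elements of $Y$ be processed after the rejections in $X$ have been written, but before any acceptance in $X$ has been written. This respects the delay bound. The two marginal gains they compute are $(\theta+c_1)/N$ and $(c_2-\theta(1-2u))/N$. Their acceptance probability therefore tends to
$$\frac{\theta+c_1}{1+\theta}=c_2,$$
and so $v\to c_2$. Whatever $\xi$ and $\eta$ are, the value of the output tends to
$$\frac{1+\theta}2+c_1c_2\ \le\ \frac{1+\theta}2+\frac14.$$

On the other hand, taking $u=\eta=1$ and $v=\xi=0$ shows that $F^*\ge K:=1+\theta+c_2$. We have $K\le1.66$, and the limiting value is below $K/2$ by at least
$$\frac{c_2}2-\frac14=\frac{\theta}{4(2+\theta)}.$$
Since $4(2+\theta)K<15$ and $F$ is bounded, the expected ratio is at most $\frac12-\frac\theta{15}$ for all large $N$. ∎
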